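# Uncertainty quantification against the exact posterior in high-dimensional logistic mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for partially factorized variational inference compare the approximation with a Gaussian surrogate, in which variance components and Pólya–Gamma variables are frozen. We compare it with the exact posterior. Our basic result concerns logistic, Poisson and related likelihoods with a Gaussian or flat prior, for any design, data set and dimension. If the largest leverage $h$, taken on the link scale at the posterior mean, is below a universal constant, then the posterior covariance equals the inverse Hessian up to a factor $1+O(h)$ in every direction. Moreover, every $s$-dimensional marginal is within Kullback–Leibler divergence $O(sh)$ of a Gaussian. We then study well-specified logistic models with unknown variances and any fixed number of independently crossed random intercepts, with comparable numbers of levels. Level frequencies are arbitrary, provided that each level expects at least $d$ of the $n$ observations, where $\log d\gg(\log n)^{1/2}$. With $p$ parameters and largest random effect standard deviation $\sigma$, the uncertainty quantification fraction of the Pólya–Gamma method tends to zero. Its exact order, when the intercept is collapsed, is $(\log p)^{1/2}\exp\{-\sigma(2\log p)^{1/2}\}$. A correction that costs $O(n)$ operations makes the variance of every linear functional asymptotically exact.

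## 1. Introduction

Mixed models with binary responses and large crossed factors are used in small-area estimation, educational testing and the analysis of online ratings. Their posterior distributions are high-dimensional and non-Gaussian, and they are often approximated by variational methods. Goplerud, Papaspiliopoulos and Zanella (2025), henceforth GPZ, measure the quality of an approximation $q$ to a target $\pi$ by the uncertainty quantification fraction
$$
UQF(q\Vert\pi)=\inf_{x\ne0}\frac{\operatorname{var}_q(x^T\theta)}{\operatorname{var}_\pi(x^T\theta)}.
$$
They show that it degenerates for mean-field approximations. They also propose a partially factorized family, for which it stays bounded away from zero on balanced random two-factor designs and approaches one as the number of observations per level grows.

The target in those theorems is the Gaussian distribution that arises inside coordinate ascent when the variational factors of the variances and of the Pólya–Gamma variables are held fixed. For binary data, its precision matrix is partly produced by the approximation itself. The theorems therefore leave open how the reported uncertainty compares with the posterior uncertainty. The simulations of GPZ suggest that accuracy still improves with dimension. Standard Bernstein–von Mises theory does not settle the matter. It requires $p^2\ll n$, which is impossible in a two-way table with at most one observation per cell.

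We first prove a Gaussian approximation theorem in which the dimension plays no role (Theorem 1). It covers logistic, Poisson and related likelihoods with a fixed Gaussian or flat prior, and it only requires each linear predictor to be well determined. The theorem identifies the posterior covariance in the multiplicative sense that the UQF needs, and it bounds the non-Gaussianity of all marginals. Both bounds have the optimal order. Theorem 2 gives stronger conditions that can be checked at the posterior mode, under which the true UQF can be evaluated without simulation.

We then treat well-specified logistic models with crossed random intercepts and unknown variances. The designs are random, with independent factors of comparable size. They may be very unbalanced, and $p$ may be as large as $n^{1-o(1)}$, but the number of observations per level must grow as specified in Assumption 2. Theorem 3 identifies the posterior covariance. Theorem 4 shows that the true UQF of the method of GPZ tends to zero, whichever blocks are collapsed. Theorem 5 gives a repair: change the observation weights, and collapse strata of levels with similar fitted effects. The resulting approximation is still partially factorized, and its covariance is asymptotically exact in all directions.

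Section 5 discusses earlier work. Proofs are in the Supplement that follows the references.

## 2. Models and variational families

### 2.1. Generalized linear mixed models

Let $\theta\in\mathbb R^p$ collect all fixed and random effects, let $\eta_i=a_i^T\theta$ be the linear predictors, and let $A$ have rows $a_1^T,\dots,a_n^T$. Given the variance components, the posterior is
$$
\pi(\theta)\propto e^{-V(\theta)},\qquad V(\theta)=\sum_{i=1}^n\ell_i(a_i^T\theta)+\tfrac12\theta^TT\theta. \tag{1}
$$
Here $\ell_i$ is a negative log-likelihood, and the prior precision $T\succeq0$ may be singular. Interactions and random slopes are included in (1).

**Assumption 1.** The distribution $\pi$ is proper, $T+A^TA\succ0$, and each $w_i=\ell_i''$ is positive and satisfies $|(\log w_i)'|\le1$ and $|(\log w_i)''|\le1$.

The conditions on $w_i$ hold for Gaussian, binomial-logit and Poisson likelihoods. They also hold for negative binomial and gamma likelihoods with log link and known dispersion. Define
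$$
H(\theta)=T+\sum_iw_i(a_i^T\theta)a_ia_i^T,\qquad h(\theta)=\max_i a_i^TH(\theta)^{-1}a_i .
$$
We call $h(\theta)$ the largest leverage on the link scale. It is the largest variance that the Hessian at $\theta$ assigns to a linear predictor.

We write $Q[x]=x^TQx$, and $Q\approx_\epsilon Q'$ if $e^{-\epsilon}Q'\preceq Q\preceq e^\epsilon Q'$. Assumption 1 gives
$$
H(\theta)\approx_\epsilon H(\theta')\quad\text{whenever}\quad\|A(\theta-\theta')\|_\infty\le\epsilon. \tag{2}
$$

Our main example is the crossed logistic model
$$
y_i\sim\mathrm{Bernoulli}\{\mu(\eta_i)\},\qquad \eta_i=\theta_0+\sum_{k=1}^K\theta_{k,g_{ik}},\qquad\theta_{k,g}\sim\mathcal N(0,1/\tau_k), \tag{3}
$$
with $\mu(t)=1/(1+e^{-t})$ and a flat prior on $\theta_0$. Factor $k$ has $G_k$ levels, so $p=1+\sum_kG_k$. In this model $w_i=w=\mu(1-\mu)$, and $T=T_\tau$ is diagonal.

### 2.2. Partial factorization

Split a vector $x$ into blocks $x_0,\dots,x_K$, and let $x^{(k)}$ be $x$ with all blocks except the $k$th set to zero. Let $\mathcal C$ be a subspace spanned by vectors that are each supported on one block. The partially factorized family makes the blocks independent modulo $\mathcal C$ and leaves the conditional law along $\mathcal C$ unrestricted. We say that $\mathcal C$ is collapsed. GPZ take $\mathcal C$ to be the span of whole blocks. The choice $\mathcal C=\{0\}$ gives mean field, and $\mathcal C=\mathbb R^p$ gives the unfactorized family.

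For a Gaussian target with precision $Q$, the optimal member keeps the exact conditional law and the diagonal blocks of the Schur complement (GPZ, Propositions 1 and 3). Its precision $M=M(Q,\mathcal C)$ is thus given by
$$
M[x]=Q[x]-Q_{\mathcal C}[x]+\sum_{k=0}^KQ_{\mathcal C}[x^{(k)}],\qquad Q_{\mathcal C}[x]=\min_{z\in\mathcal C}Q[x+z]. \tag{4}
$$
It follows that $M$ and $Q$ have the same diagonal, and that $M\succeq Q/(K+1)$.

Now give the precisions in (3) independent $\mathrm{Gamma}(a_0,b_0)$ priors, and let $\Pi$ be the exact joint posterior of $(\theta,\tau)$. The method of GPZ adds Pólya–Gamma variables (Polson et al., 2013) and maximizes the evidence lower bound. At a maximizer $q^*$, the law of $\theta$ is Gaussian with mean $m$ and precision $M(\Omega,\mathcal C)$, where
$$
\begin{gathered}
\Omega=T_{\hat\tau}+\sum_i\omega(c_i)a_ia_i^T,\qquad \Omega m=A^T(y-\tfrac12),\qquad \omega(c)=\frac{\tanh(c/2)}{2c},\\
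c_i^2=E_{q^*}(\eta_i^2),\qquad\hat\tau_k=\frac{2a_0+G_k}{2b_0+E_{q^*}\|\theta_k\|^2}.
\end{gathered} \tag{5}
$$
The surrogate analysed by GPZ is $\mathcal N(m,\Omega^{-1})$. We study the UQF of $q^*(\theta)$ relative to $\Pi(\theta)$, and denote it by $UQF(q^*\Vert\Pi)$.

## 3. The exact posterior under small leverage

### 3.1. A dimension-free Gaussian approximation

Let $\bar\theta=E_\pi(\theta)$ and $v_\pi=\max_i\operatorname{var}_\pi(\eta_i)$.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Suppose that Assumption 1 holds and $\epsilon=\min\{h(\bar\theta),v_\pi\}\le c$. Then $\max\{h(\bar\theta),v_\pi\}\le C\epsilon$ and*
$$
\operatorname{cov}_\pi(\theta)\approx_{C\epsilon}H(\bar\theta)^{-1}. \tag{6}
$$
*Moreover, for every $s\times p$ matrix $\Gamma$ of rank $s$, the law $\pi_\Gamma$ of $\Gamma\theta$ satisfies*
$$
KL\big\{\pi_\Gamma\,\Vert\,\mathcal N(\Gamma\bar\theta,\Gamma H(\bar\theta)^{-1}\Gamma^T)\big\}\le Cs\epsilon. \tag{7}
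$$

The statement is deterministic. It involves neither $n$ nor $p$, and the model need not be correct.

Both orders are attained with $A=I$ and $T=0$. If each observation is binomial with $N/2$ successes in $N$ trials, then $h(\bar\theta)=4/N$ and the relative error in (6) is asymptotic to $1/N$. If each is a Poisson count equal to $N$, then $\epsilon\sim1/N$ and the divergence in (7), for $s$ coordinates, is asymptotic to $s/(12N)$. The second example also shows that the full posterior can be far from every Gaussian while (6) holds with a small error.

The next proposition has two uses. Part (a) verifies the hypothesis of Theorem 1 from the design and prior alone. Part (b) gives a constant-factor bound when leverages are not small.

**Proposition 1.** *Suppose that $T\succ0$.*

*(a) For a binomial-logit or Poisson likelihood, if $\theta$ is drawn from the prior and $y$ from the model, then $E(v_\pi)\le E\{h(\theta)\}$.*

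*(b) For a binomial-logit likelihood and any data, $\operatorname{cov}_\pi(\theta)\approx_{v_0/2}H(\bar\theta)^{-1}$, where $v_0=\max_ia_i^TT^{-1}a_i$.*

As an example, consider logistic regression with $a_i\sim\mathcal N(0,I/p)$, $T=I$, data from the model, and $\log n\ll p\ll n$. Keeping only the observations with $|a_i^T\theta|\le1$ and using sub-Gaussian covariance concentration shows that $h(\theta)=O(p/n)$ outside an event of probability $e^{-c'p}$, for some $c'>0$. Also $h(\theta)\le\max_i\|a_i\|^2$ always. Part (a) then gives $v_\pi=O_P(p/n)$. Hence (6) holds with error $O_P(p/n)$, and all marginals of dimension $o(n/p)$ are asymptotically Gaussian.

### 3.2. Conditions at the mode

The posterior mean is usually unavailable. It can be replaced in (6) by the mode $\hat\theta$ if the two give uniformly close linear predictors.

**Theorem 2.** *Under Assumption 1, let $L=p^{1/2}$. In model (3) with $K=2$, fixed $\tau$ and any design, one may instead take*
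$$
L=\big\{(1+n_{\max}/\tau_{\min})\log(p\,\tau_{\max}/\tau_{\min})\big\}^{1/2},
$$
*where $n_{\max}$ is the largest number of observations at one level. There are universal constants $c,C>0$ such that, if $\epsilon=Lh(\hat\theta)\le c$, then*
$$
\|A(\bar\theta-\hat\theta)\|_\infty\le C\epsilon,\qquad\operatorname{cov}_\pi(\theta)\approx_{C\epsilon}H(\hat\theta)^{-1}.
$$
*In particular, for every $q$ with finite covariance, $UQF(q\Vert\pi)$ is within a factor $e^{C\epsilon}$ of $\lambda_{\min}\{\operatorname{cov}_q(\theta)H(\hat\theta)\}$.*

Consider two factors with fixed $\tau$, at most $O(d)$ observations per level, and $h(\hat\theta)=O(1/d)$. Then $\epsilon\to0$ as soon as $d\gg\log p$. No balance or randomness is assumed, for either the design or the responses.

Theorem 2 also shows how to transfer the Gaussian theory of GPZ. Let $q$ be the partially factorized approximation of $\mathcal N\{\hat\theta,H(\hat\theta)^{-1}\}$. By their Theorem 1, the UQF of $q$ relative to this Gaussian governs the convergence of the random scan coordinate ascent that computes $q$. By Theorem 2, the same number is the UQF relative to the exact posterior, up to a factor $e^{C\epsilon}$. The relevant Gaussian has the weights $w$, however, and not the weights $\omega$ in (5).

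## 4. Crossed logistic models with unknown variances

### 4.1. The posterior covariance

**Assumption 2.** In model (3), the numbers $K\ge2$, $a_0,b_0,\sigma_1,\dots,\sigma_K>0$ and $\theta_0^*$ are fixed, and the following hold as $n\to\infty$.

(i) The levels $g_{ik}$ are independent over $i$ and $k$, with laws $P_k$ that may depend on $n$.

(ii) We have $p\to\infty$, and each $G_k/p$ is bounded away from zero.

(iii) The smallest expected count, $d=n\min_{k,g}P_k(g)$, satisfies $\log d/(\log n)^{1/2}\to\infty$.

(iv) The responses follow (3) with parameter $\theta^*$, where the $\theta^*_{k,g}\sim\mathcal N(0,\sigma_k^2)$ are independent of each other and of the design.

Condition (iii) holds if $d\ge n^\delta$ for some fixed $\delta>0$, and it also allows $d=n^{o(1)}$. There is no upper bound on the level frequencies. Put $\tau_k^*=\sigma_k^{-2}$ and
$$
H_0=\sum_iw(a_i^T\theta^*)a_ia_i^T,\qquad H_*=T_{\tau^*}+H_0 .
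$$

**Theorem 3.** *Under Assumption 2, $\operatorname{cov}_\Pi(\theta)\approx_{o_P(1)}H_*^{-1}$. Moreover, the total variation distance between the posterior law of $x^T\theta$ and $\mathcal N\{x^TE_\Pi(\theta),x^TH_*^{-1}x\}$ tends to zero in probability, uniformly over $x\ne0$.*

Here the variances are integrated out, so the posterior of $\theta$ need not be log-concave.

### 4.2. Accuracy of the Pólya–Gamma approximation

Let $R=(\max_k\sigma_k)(2\log p)^{1/2}$.

**Theorem 4.** *Under Assumption 2, let $q^*$ maximize the Pólya–Gamma evidence lower bound, with any set of blocks collapsed. Then*
$$
UQF(q^*\Vert\Pi)=O_P(Re^{-R}).
$$
*If the intercept is collapsed, then $UQF(q^*\Vert\Pi)/(Re^{-R})$ is also bounded away from zero in probability.*

Thus the UQF tends to zero even for the unfactorized family, and however fast the number of observations per level grows. The cause is that $w(t)$ decays like $e^{-|t|}$, whereas $\omega(|t|)$ decays like $1/(2|t|)$. The largest random effect is close to $R$ in absolute value. The approximation overstates the information about that effect by a factor of order $e^R/R$.

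There is no conflict with the theorems of GPZ, which concern the surrogate. The decay is also slow, so it may be hard to see in experiments of moderate size. But in this setting, an improvement of the UQF with dimension cannot continue indefinitely.

### 4.3. A linear-cost correction

The first step of the correction is to replace $\Omega$ by
$$
\hat Q=T_{\hat\tau}+\sum_iw(a_i^Tm)a_ia_i^T,
$$
with $m$ and $\hat\tau$ taken from (5).

A second step is needed because the new weights are not products of functions of the individual levels. They therefore couple the factors even when the design does not. Within each factor, group the levels into strata according to the value of $\lfloor m_{k,g}\log n\rfloor$. Let $\mathcal C_0$ be the span of the intercept coordinate, and let $\mathcal C_1$ be spanned by $\mathcal C_0$ and the indicator vectors of the strata. Define
$$
\hat q_j=\mathcal N\{m,M(\hat Q,\mathcal C_j)^{-1}\},\qquad j=0,1.
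$$

**Theorem 5.** *Under Assumption 2, with $q^*$ as in Theorem 4, the following hold.*

*(a) $UQF(\hat q_0\Vert\Pi)$ is bounded away from zero in probability.*

*(b) $\operatorname{cov}_{\hat q_1}(\theta)\approx_{o_P(1)}\operatorname{cov}_\Pi(\theta)$. In particular, $UQF(\hat q_1\Vert\Pi)\to1$ in probability.*

*(c) With probability tending to one, a factored representation of $\hat q_1$ can be computed from $(m,\hat\tau)$ in $O(n)$ operations.*

*(d) Suppose also that $n\max_{k,g}P_k(g)=O(d)$. Then the total variation distance between the laws of a cell's linear predictor under $\hat q_1$ and $\Pi$ tends to zero in probability, uniformly over all cells of the $K$-way table.*

In practice, the results suggest keeping the Pólya–Gamma fit for its means and variance components, and reporting uncertainty from $\hat q_1$.

## 5. Connections to earlier work

The closest work is GPZ, to which the UQF, the partially factorized family and the question studied here are due. Pandolfi et al. (2024) analyse the spectra of Gaussian conditional precision matrices in crossed models. Caprio et al. (2026) prove convergence rates for the algorithm of Jaakkola and Jordan (2000), which is equivalent to the Pólya–Gamma scheme (Durante and Rigon, 2019). These results do not compare a variational covariance with the exact one.

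It is well known that the Jaakkola–Jordan bound can understate variances (Knowles and Minka, 2011). Theorem 4 determines how much it does so in crossed models. Corrections applied after a variational fit appear in Giordano et al. (2018) and Goplerud (2022). Our strata play the role of the piecewise constant coarse spaces used in deflation methods (Nicolaides, 1987).

For Gaussian approximation of the whole posterior, Katsevich (2023a,b) obtains the condition $p^2\ll n$, and Spokoiny (2023) gives conditions in terms of an effective dimension. Katsevich and Rigollet (2024) bound the mean and covariance errors of Gaussian variational inference by powers of $p/n^{1/2}$. When $h(\bar\theta)$ has order $p/n$, the case $s=p$ of (7) gives the same scaling, whereas (6) needs only $p\ll n$. Our Gaussian is centred at the posterior mean, so (7) makes no claim about the centring of the Laplace approximation. The hypothesis parallels the condition of Huber (1973) for asymptotic normality of all least squares contrasts.

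The proof of Theorem 1 starts from the Cramér–Rao and Brascamp–Lieb inequalities. Combining the latter with electrical network bounds is a technique from the study of random surfaces; see Magazinov and Peled (2022). The resulting arithmetic and harmonic mean bounds resemble the Voigt–Reuss bounds for composite materials. We show that these bounds nearly meet, and we close the estimate along a path that keeps the mean fixed.

The two-factor case of Theorem 2 uses an $\ell_1$ bound on electrical flows, a quantity studied by Schild et al. (2018). We obtain it by an entropy argument of a kind familiar for random walks. Uniform consistency in models with one parameter per level has a long history, including Simons and Yao (1999).

## 6. Open problems

Theorems 3–5 do not cover interactions, random slopes or a bounded number of observations per level. Theorem 1 and the general case of Theorem 2 cover the first two when the variances are fixed, and Proposition 1(b) applies to all three when the prior is proper.

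We have not bounded the number of iterations needed for the initial fit. Nor have we shown that $m$ is accurate on the scale of the posterior standard deviation for averages over very many levels. That may require a bias correction.

# Supplement

## S1. Proofs of Section 3

In this section $c$ and $C$ denote universal constants whose values may change. We use three classical facts.

- For a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succ0$, we have $\operatorname{var}(f)\le E\{\nabla f^T(\nabla^2V)^{-1}\nabla f\}$ (Brascamp and Lieb, 1976).
- For a density $\rho$ and the standard Gaussian density $\gamma$, we have $KL(\rho\Vert\gamma)\le\frac12E_\rho\|\nabla\log(\rho/\gamma)\|^2$ (Gross, 1975).
- A centred log-concave variable $X$ with variance $v$ satisfies $\mathrm{pr}(|X|>tv^{1/2})\le e^{1-t}$ (Lovász and Vempala, 2007).

The last fact gives a universal $C_0$ such that
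$$
E(X^2e^{|X|})\le C_0v\qquad\text{if }v\le1/4. \tag{S1}
$$

We prove Lemma 1 and Theorem 1 for every proper tilt $\pi^b\propto e^{b^T\theta}\pi$. Tilting leaves $H$ unchanged, so the proofs are the same, with the linear term absorbed in $V$.

**Lemma 1.** *Let $H_+$ and $H_-$ be obtained from $H$ by using the weights $w_i^+=E_\pi\{w_i(\eta_i)\}$ and $w_i^-=1/E_\pi\{1/w_i(\eta_i)\}$, assumed finite and positive. Then*
$$
H_+^{-1}\preceq\operatorname{cov}_\pi(\theta)\preceq H_-^{-1}.
$$

*Proof.* Integration by parts gives $E(\nabla V\nabla V^T)=H_+$ and $E\{\nabla V(\theta-\bar\theta)^T\}=I$. The lower bound follows by the Cauchy–Schwarz inequality.

For the upper bound, fix $x$ and put $u=H_-^{-1}x$. For all $z$ and $\theta$,
$$
\begin{aligned}
2x^Tz-H(\theta)[z]&=2u^TTz-T[z]+\sum_i\big\{2w_i^-(a_i^Tu)(a_i^Tz)-w_i(\eta_i)(a_i^Tz)^2\big\}\\
&\le T[u]+\sum_i\frac{(w_i^-)^2}{w_i(\eta_i)}(a_i^Tu)^2 .
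\end{aligned}
$$
The supremum of the left side over $z$ is $x^TH(\theta)^{-1}x$. The expectation of the right side is $H_-[u]=x^TH_-^{-1}x$. The Brascamp–Lieb inequality completes the proof. ∎

*Proof of Theorem 1.* Suppose first that $v_\pi\le1/4$. Put $\bar\eta_i=a_i^T\bar\theta$, and note that $\eta_i-\bar\eta_i$ is centred and log-concave. By Assumption 1, the functions $t\mapsto\{w_i(\bar\eta_i+t)/w_i(\bar\eta_i)\}^{\pm1}$ have second derivatives bounded by $2e^{|t|}$. Expand them at zero and take expectations. The linear terms vanish, so (S1) gives
$$
H_+\preceq(1+C_0v_\pi)H(\bar\theta),\qquad H_-\succeq(1+C_0v_\pi)^{-1}H(\bar\theta).
$$
By Lemma 1,
$$
\operatorname{cov}_\pi(\theta)\approx_{C_0v_\pi}H(\bar\theta)^{-1},\qquad e^{-C_0/4}h(\bar\theta)\le v_\pi\le e^{C_0/4}h(\bar\theta). \tag{S2}
$$

Next we show that $h(\bar\theta)<e^{-C_0/4}/4$ implies $v_\pi\le1/4$. For $t\ge0$ let
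$$
\pi_t(\theta)\propto\exp\{-V(\theta)-t\|\theta\|^2/2+b_t^T\theta\},
$$
with $b_t$ chosen so that $\pi_t$ has mean $\bar\theta$. Such a $b_t$ exists and is unique. Indeed, integrable log-concave functions have exponential tails, so the set of admissible tilts is open. The mean map is then a homeomorphism from this set onto $\mathbb R^p$ (Brown, 1986, Theorem 3.6). In particular $\pi_0=\pi$.

The vector $b_t$ minimizes the strictly convex function
$$
b\mapsto\log\int\exp\{b^T(\theta-\bar\theta)-V(\theta)-t\|\theta\|^2/2\}\,d\theta .
$$
As $t\to t_0\ge0$, these functions converge pointwise near $b_{t_0}$, and hence locally uniformly. So $b_t$ is continuous in $t$. By dominated convergence, so is $v_{\pi_t}$.

Since $\operatorname{cov}_{\pi_t}(\theta)\preceq I/t$, we have $v_{\pi_t}<1/4$ for large $t$. If $v_{\pi_t}=1/4$ for some $t$, then (S2) applies to $\pi_t$, whose Hessian at $\bar\theta$ is $H(\bar\theta)+tI$. It gives $v_{\pi_t}\le e^{C_0/4}h(\bar\theta)<1/4$, a contradiction. Hence $v_\pi<1/4$. Under either form of the hypothesis, (S2) now proves the first assertion and (6).

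For (7), change variables so that $\bar\theta=0$, $H(\bar\theta)=I$ and $\Gamma$ selects the first $s$ coordinates. Apply the inequality of Gross conditionally on the other coordinates, and use convexity of the divergence. The left side of (7) is at most
$$
\tfrac12E\|\Gamma(\nabla V-\theta)\|^2=\tfrac12\operatorname{tr}\big[\Gamma\{H_+-2I+\operatorname{cov}_\pi(\theta)\}\Gamma^T\big]\le Cs\epsilon .\qquad∎
$$

*Proof of Proposition 1.* The Brascamp–Lieb inequality gives $v_\pi\le E_\pi\{h(\theta)\}$. The function $h$ does not depend on $y$, and the posterior averaged over $y$ is the prior. This proves (a).

For (b), every tilt of $\pi$ has covariance at most $T^{-1}$. Hence $Ee^{t(\eta_i-\bar\eta_i)}\le e^{v_0/2}$ for $|t|\le1$. The function $1/w_i$ is proportional to $2+e^\eta+e^{-\eta}$, so $w_i^-\ge e^{-v_0/2}w_i(\bar\eta_i)$. The function $\log w_i$ is concave with slope in $[-1,1]$, so its tangent at $\bar\eta_i$ gives $w_i^+\le e^{v_0/2}w_i(\bar\eta_i)$. Apply Lemma 1. ∎

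*Proof of Theorem 2.* For $z\in\mathbb R^p$, let $b(z)$ be the tilt under which $\theta$ has mean $z$. Put
$$
r_i(z)=E_{\pi^{b(z)}}\{\ell_i'(\eta_i)\}-\ell_i'(a_i^Tz).
$$
If $h(z)\le c$, then Theorem 1, (S1) and $|\ell_i'''|\le w_i$ give
$$
|r_i(z)|\le Cw_i(a_i^Tz)\,a_i^TH(z)^{-1}a_i . \tag{S3}
$$
Integration by parts gives $b(z)=\nabla V(z)+A^Tr(z)$. Let $z_t$ be the mean under the tilt $(1-t)b(\hat\theta)$. This is a continuous path from $z_0=\hat\theta$ to $z_1=\bar\theta$. Wherever (S3) applies along it,
$$
\nabla V(z_t)=A^T\{(1-t)r(\hat\theta)-r(z_t)\}. \tag{S4}
$$

Suppose that $\|A(z_t-\hat\theta)\|_\infty\le1$. We have $\nabla V(z_t)=\tilde H(z_t-\hat\theta)$, where $\tilde H$ uses the weights $\tilde w_i$ averaged along the segment from $\hat\theta$ to $z_t$. The weights of observation $i$ along this segment are within a factor $e$ of each other. With $\tilde h_i=a_i^T\tilde H^{-1}a_i\le eh(\hat\theta)$, equations (S3) and (S4) yield
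$$
|a_j^T(z_t-\hat\theta)|\le C\sum_i\tilde w_i|a_j^T\tilde H^{-1}a_i|\,\tilde h_i . \tag{S5}
$$
We show below that the right side is at most $CLh(\hat\theta)$. For small $c$ this is less than $1/2$, so by continuity the bound holds up to $t=1$. The theorem then follows from (2) and Theorem 1.

In general, $\sum_i\tilde w_i(a_j^T\tilde H^{-1}a_i)^2\le\tilde h_j$ and $\sum_i\tilde w_i\tilde h_i\le p$. The Cauchy–Schwarz inequality bounds (S5) by $Cp^{1/2}h(\hat\theta)$.

For two factors, it suffices to prove $\sum_i\tilde w_i|a_j^T\tilde H^{-1}a_i|\le CL$. Form an electrical network with one vertex for each level and two poles $o_1,o_2$. Observation $i$ is an edge of conductance $\tilde w_i\le1/4$ between its two levels. Each level of factor $k$ is joined to $o_k$ with conductance $\tau_k$. Assign the potentials $\theta_0+\theta_{1,g}$ and $-\theta_{2,g}$ to the levels, and $\theta_0$ and $0$ to the poles. The energy is then $\tilde H[\theta]$. Thus the required sum is the total absolute current on observation edges when a unit current passes between the endpoints $u,u'$ of edge $j$.

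This current equals $F_u-F_{u'}+\kappa F_o$ for some $|\kappa|\le1$. Here $F_u$ is the unit current from $u$ to the two poles, both held at potential zero, and $F_o$ is the unit current from $o_1$ to $o_2$.

Let $\varphi$ be the potential of $F_u$. It is positive on the component of $u$ in the observation graph, and zero elsewhere. Write $\tau(g)$ for the conductance from vertex $g$ to its pole, so that $\sum_g\tau(g)\varphi_g=1$. Testing Kirchhoff's equations against $\log\varphi$ on that component gives
$$
\sum_{i=\{g,g'\}}\tilde w_i(\varphi_g-\varphi_{g'})\log\frac{\varphi_g}{\varphi_{g'}}=\log\varphi_u-\sum_g\tau(g)\varphi_g\log\varphi_g\le\log\frac{p\,\tau_{\max}}{\tau_{\min}},
$$
because a distribution on at most $p$ points has entropy at most $\log p$. Also $\sum_i\tilde w_i(\varphi_g+\varphi_{g'})\le n_{\max}/\tau_{\min}$. Since $(s-t)^2\le(s+t)(s-t)\log(s/t)$ for $s,t>0$, the Cauchy–Schwarz inequality bounds the total absolute current of $F_u$ on observation edges by $L$. The same holds for $F_{u'}$.

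Finally let $W=\sum_i\tilde w_i$. The unit flow between the poles that sends $\tilde w_i/W$ through edge $i$ has energy at most $(1+n_{\max}/\tau_{\min})/W$. The current $F_o$ has no larger energy. By the Cauchy–Schwarz inequality, its total absolute current on observation edges is at most $(1+n_{\max}/\tau_{\min})^{1/2}\le L$. ∎

## S2. Proofs of Section 4

Statements in this section hold on events of probability tending to one. Constants may depend on the fixed quantities in Assumption 2. We write $X\lesssim Y$ for $X\le d^{o(1)}Y$. By condition (iii), $\log n\lesssim1$ and $e^{CR}\lesssim1$ for every fixed $C$.

### S2.1. The design and the score equations

For a cell $g=(g_1,\dots,g_K)$ put $f_x(g)=x_0+\sum_kx_{k,g_k}$, and let $\|x\|_{\rm cell}=\max_g|f_x(g)|$. Let $P=\prod_kP_k$, $\eta^*=f_{\theta^*}$ and $w^*=w(\eta^*)$. Standard facts about Gaussian samples give
$$
R_n:=\max_{k,g}|\theta^*_{k,g}|=R+o(1),\qquad \min_g w^*(g)\gtrsim1 .
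$$

Let $N$ be the diagonal matrix of expected counts, with entry $n$ for the intercept and $nP_k(g)$ for a level. Each $x$ has a representative $x^\circ$ with $f_{x^\circ}=f_x$ whose block $k\ge1$ has $P_k$-mean zero. It satisfies $nE_P(f_x^2)=N[x^\circ]$.

The vectors with $f_x=0$ are spanned by $\zeta_1,\dots,\zeta_K$, where $\zeta_k$ equals $1$ on block $k$, equals $-1$ at the intercept, and vanishes elsewhere. A complementary subspace is
$$
\mathcal S=\Big\{x:\ \textstyle\sum_gx_{k,g}=0\ \text{ for }k=1,\dots,K\Big\}.
$$
On $\mathcal S$ we have $\|x\|_\infty\le2\|x\|_{\rm cell}\le2(K+1)\|x\|_\infty$.

Condition on $\theta^*$. Let $u$ be one of the functions $1$, $w^*$ and $1/(1+|\eta^*|)$, and let $u_i$ be its value at the cell of observation $i$. The independent matrices $u_iN^{-1/2}a_ia_i^TN^{-1/2}$ have norm at most $(K+1)/d$, and their expected sum has norm at most $K+1$. The matrix Bernstein inequality (Tropp, 2012) gives
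$$
\Big\|N^{-1/2}\Big(\sum_iu_ia_ia_i^T-E\sum_iu_ia_ia_i^T\Big)N^{-1/2}\Big\|\lesssim d^{-1/2}. \tag{S6}
$$
Since $u\gtrsim1$, each diagonal entry of $\sum_iu_ia_ia_i^T$ is $1+o(1)$ times its expectation. Applying (S6) to $x^\circ$ gives, uniformly in $x$,
$$
H_0[x]=\{1+o(1)\}\,nE_P(w^*f_x^2)\gtrsim N[x^\circ]. \tag{S7}
$$
Unweighted centring minimizes the Euclidean norm of a block, so
$$
\|x\|_{\rm cell}^2+\sum_{k\ge1}\|x_k\|^2\lesssim H_0[x]/d\qquad(x\in\mathcal S). \tag{S8}
$$
Finally, Hoeffding's inequality and a union bound give
$$
\|N^{-1}A^T\{y-\mu(A\theta^*)\}\|_\infty\lesssim d^{-1/2}. \tag{S9}
$$

**Lemma 2.** *If $H_0x=b$, then $\|x\|_{\rm cell}\lesssim\|N^{-1}b\|_\infty$.*

*Proof.* We may take $x=x^\circ$ and $\|N^{-1}b\|_\infty=1$. By (S7),
$$
N[x]\lesssim x^Tb\le\{(K+1)nN[x]\}^{1/2},
$$
so $N[x]\lesssim n$.

Write $H_0=D+B+\Delta$, where $D$ and $B$ are the diagonal and off-diagonal parts of $E(H_0\mid\theta^*)$. Independence of the factors gives, for each coordinate $j$,
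$$
|(Bx)_j|\le N_{jj}\Big\{|x_0|+\sum_{k,g}P_k(g)|x_{k,g}|\Big\}\lesssim N_{jj}\lesssim D_{jj}.
$$
Hence $(I+D^{-1}\Delta)x=z$ for a vector $z$ with $\|z\|_\infty\lesssim1$.

Both $H_0$ and $D+B$ have nonnegative entries, with row sums equal to $K+1$ times the diagonal entry. So the $\ell_\infty$ operator norm of $D^{-1}\Delta$ is at most $3(K+1)$. On the other hand, (S6) gives $\|D^{-1/2}\Delta D^{-1/2}\|\le d^{-1/3}$, and $\operatorname{tr}(D)/\min_jD_{jj}\le n$. Therefore
$$
\|(D^{-1}\Delta)^tz\|_\infty\le\min\{(3K+3)^t,\ n^{1/2}d^{-t/3}\}\,\|z\|_\infty .
$$
Sum the Neumann series, switching bounds at $t=\lceil3\log n/(2\log d)\rceil$. This gives $\|x\|_\infty\le\exp\{O(\log n/\log d)\}\|z\|_\infty$. The exponential factor is $d^{o(1)}$ by condition (iii). ∎

**Lemma 3.** *For every $r\in\mathbb R^n$ with $\|r\|_\infty\le d^{-1/2}$ and every $\tau\in[0,2d^{1/4}]^K$, the equation*
$$
A^T\{y-\mu(A\theta)+r\}=T_\tau\theta \tag{S10}
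$$
*has a unique solution $\theta(r,\tau)$ in $\mathcal S$. Uniformly in $r$ and $\tau$,*
$$
\|\theta(r,\tau)-\theta^*\|_{\rm cell}\le d^{-1/3},\qquad\|\theta(r,\tau)-\theta(0,0)\|_{\rm cell}\lesssim\|r\|_\infty+d^{-3/4},
$$
*and $\|\theta(r,\tau)_k\|^2=\{1+o(1)\}G_k\sigma_k^2$ for $k\ge1$.*

*Proof.* For $\theta\in\mathcal S$, both sides of (S10) are orthogonal to every $\zeta_k$. Thus (S10) is the stationarity condition on $\mathcal S$ of a function that is strictly convex by (S8). This gives uniqueness.

Let $\theta^\dagger\in\mathcal S$ be the representative of $\theta^*$, and write $\theta=\theta^\dagger+\delta$. The equation becomes
$$
H_0\delta=A^T\{y-\mu(A\theta^*)+r-\rho(\delta)\}-T_\tau(\theta^\dagger+\delta).
$$
Here $\rho$ is the second-order Taylor remainder of $\mu$. It satisfies $\rho(0)=0$ and
$$
\|\rho(\delta)-\rho(\delta')\|_\infty\le\max(\|\delta\|_{\rm cell},\|\delta'\|_{\rm cell})\,\|\delta-\delta'\|_{\rm cell}.
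$$
Inverting $H_0$ on $\mathcal S$ turns the equation into a fixed point problem for $\delta$. We use Lemma 2, (S9), and $\|N^{-1}A^Tz\|_\infty\le2\|z\|_\infty$. On the ball $\|\delta\|_{\rm cell}\le d^{-1/3}$, the map takes values of norm $\lesssim d^{-1/2}$ and has Lipschitz constant $\lesssim d^{-1/3}$. It is therefore a contraction of the ball.

The maps for $(r,\tau)$ and $(0,0)$ differ by $\lesssim\|r\|_\infty+d^{-3/4}$, and so do their fixed points. The last assertion follows from the law of large numbers for $\theta_k^*$. ∎

### S2.2. Proof of Theorem 3

Write $\theta=\vartheta+\sum_k\beta_k\zeta_k$ with $\vartheta\in\mathcal S$. The likelihood depends only on $\vartheta$. Given $(\vartheta,\tau)$, the $\beta_k$ are therefore independent $\mathcal N\{0,1/(G_k\tau_k)\}$ under $\Pi$, and
$$
\operatorname{cov}_\Pi(\theta)=\operatorname{cov}_\Pi(\vartheta)+\sum_kG_k^{-1}E_\Pi(1/\tau_k)\,\zeta_k\zeta_k^T. \tag{S11}
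$$
Let $\mathcal L\ge0$ be the negative log-likelihood minus its minimum, which is attained at $\theta(0,0)$. With $\alpha_k=a_0+(G_k-1)/2$,
$$
\Pi(\vartheta,\tau)\propto e^{-\mathcal L(\vartheta)}\prod_k\tau_k^{\alpha_k-1}\exp\{-\tau_k(b_0+\|\vartheta_k\|^2/2)\}. \tag{S12}
$$
Let $\mathcal T=(0,d^{1/4}]^K$.

*Step 1: precisions outside $\mathcal T$ are negligible.* By (2) and (S8), $\mathcal L\ge1$ on the sphere $\|\vartheta-\theta(0,0)\|_{\rm cell}=1$. Convexity then gives $\mathcal L(\vartheta)\ge\|\vartheta-\theta(0,0)\|_{\rm cell}-1$ on $\mathcal S$. Put $Y=1+\|\vartheta\|^2+\sum_k1/\tau_k$. It follows that
$$
\int Ye^{-\mathcal L/2}\prod_k\tau_k^{\alpha_k-1}e^{-b_0\tau_k}\,d\vartheta\,d\tau\le e^{Cp\log n}.
$$
In particular, the integral of the right side of (S12) is at most $e^{Cp\log n}$. It is also at least $e^{-Cp\log n}$, as one sees by restricting to $\|\vartheta-\theta(0,0)\|\le1/n$ and $\tau\in[1,2]^K$.

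By Lemma 3, the minimizer of $\mathcal L(\vartheta)+d^{1/4}\|\vartheta_k\|^2/2$ over $\mathcal S$ has $\|\vartheta_k\|^2\ge G_k\sigma_k^2/2$. Hence, if $\tau_k>d^{1/4}$, then for all $\vartheta\in\mathcal S$,
$$
\mathcal L(\vartheta)+\tau_k\|\vartheta_k\|^2/2\ge\mathcal L(\vartheta)/2+c\,pd^{1/4}.
$$
Since $d^{1/4}\gg\log n$, we conclude that
$$
E_\Pi\{Y\,1(\tau\notin\mathcal T)\}\le\exp(-c\,pd^{1/4}/2). \tag{S13}
$$
This is smaller than every negative power of $n$, whereas $H_*\preceq CnI$. So conditioning on $\tau\in\mathcal T$ has a negligible effect on the moments used below.

*Step 2: the conditional law given $\tau\in\mathcal T$.* The law of $\vartheta$ given $\tau$ has the form (1) on the space $\mathcal S$, with mode $\theta(0,\tau)$. By (2) and (S8), $h(z)\lesssim1/d$ whenever $\|z-\theta^*\|_{\rm cell}\le1$.

Follow the path (S4) from the mode to the mean. While it stays in that region, (S3) shows that it solves (S10) with $\|r\|_\infty\lesssim1/d$. Lemma 3 then keeps it within $d^{-1/3}$ of $\theta^*$, so it never leaves the region. Therefore
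$$
E(\vartheta\mid\tau)=\theta(r_\tau,\tau),\qquad\|r_\tau\|_\infty\lesssim1/d . \tag{S14}
$$
By (S8), $T_\tau[x]\lesssim d^{-3/4}H_0[x]$ on $\mathcal S$. Theorem 1 and (2) now give, uniformly over $\mathcal T$,
$$
\operatorname{cov}(\vartheta\mid\tau)\approx_{o(1)}(H_*|_{\mathcal S})^{-1}. \tag{S15}
$$
They also show that every linear functional of $\vartheta$ is conditionally within total variation distance $o(1)$ of the Gaussian with the same mean and variance.

*Step 3: dependence of the conditional mean on $\tau$.* Each coordinate of $\vartheta$ is conditionally log-concave with variance $\lesssim1/d$. The log-concave tail bound and a union bound give $E\{\exp(2\|\vartheta-\theta^*\|_{\rm cell})\mid\tau\}\le C$.

Put $S_k=\|\vartheta_k\|^2/2$, and note that $\|\vartheta_k\|^2\le4p\|\vartheta\|_{\rm cell}^2$. The Brascamp–Lieb inequality, with (2) and (S8), yields
$$
\operatorname{var}(S_k\mid\tau)\lesssim d^{-1}E\{\|\vartheta_k\|^2\exp(\|\vartheta-\theta^*\|_{\rm cell})\mid\tau\}\lesssim p/d .
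$$
On $\mathcal T$, the Hessian of the negative log marginal density of $\tau$ is therefore
$$
\operatorname{diag}\{(\alpha_k-1)/\tau_k^2\}-\operatorname{cov}(S\mid\tau)\succeq c\,pd^{-1/2}I .
$$
Also $\partial E(x^T\vartheta\mid\tau)/\partial\tau_k=-\operatorname{cov}(x^T\vartheta,S_k\mid\tau)$, whose square is $\lesssim(p/d)\operatorname{var}(x^T\vartheta\mid\tau)$. The Brascamp–Lieb inequality on $\mathcal T$ gives
$$
\operatorname{var}\{E(x^T\vartheta\mid\tau)\mid\mathcal T\}\lesssim d^{-1/2}E\{\operatorname{var}(x^T\vartheta\mid\tau)\mid\mathcal T\}. \tag{S16}
$$
With (S13) and (S15), this proves $\operatorname{cov}_\Pi(\vartheta)\approx_{o(1)}(H_*|_{\mathcal S})^{-1}$.

*Step 4: conclusion.* By Lemma 3 and Steps 1–3, $2S_k/G_k\to\sigma_k^2$ in $L^1(\Pi)$. Given $\vartheta$, the precision $\tau_k$ is $\mathrm{Gamma}(\alpha_k,b_0+S_k)$. Hence $1/\tau_k\to\sigma_k^2$ in $L^1(\Pi)$.

The form $H_*$ is block diagonal for the decomposition into $\mathcal S$ and the lines spanned by the $\zeta_k$, and $H_*[\zeta_k]=G_k\tau_k^*$. So (S11) proves the covariance statement.

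Given $\tau\in\mathcal T$, the functional $x^T\theta$ is the sum of $x^T\vartheta$ and an independent Gaussian, so it is nearly Gaussian by Step 2. In posterior probability, its conditional variance is $\{1+o(1)\}x^TH_*^{-1}x$. By (S16), its conditional mean fluctuates by a vanishing fraction of its standard deviation. These estimates are uniform in $x$, and averaging over $\tau$ proves the total variation statement. ∎

### S2.3. Location of the variational optimum

**Lemma 4.** *Every maximizer $q^*$ satisfies $\hat\tau_k\to\tau_k^*$, $\max_i\operatorname{var}_{q^*}(\eta_i)\lesssim1/d$, and $m=\theta(r,\hat\tau)$ for some $r$ with $\|r\|_\infty\lesssim1/d$.*

*Proof.* After maximization over the Pólya–Gamma factors, observation $i$ contributes
$$
(y_i-\tfrac12)E_q(\eta_i)-\log\{2\cosh(c_i/2)\},\qquad c_i^2=E_q(\eta_i^2),
$$
to the objective. This is at most its expected log-likelihood. It is at least its log-likelihood at $E_q(\eta_i)$ minus $\operatorname{var}_q(\eta_i)/8$.

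Compare $q^*$ with the distribution under which $\theta\sim\mathcal N\{\theta(0,0),n^{-2}I\}$ and $\tau$ is uniform on $[1,2]^K$. This distribution belongs to every family considered. Together with the upper bound on the normalizing constant in Step 1 above, the comparison gives
$$
KL\{q^*(\theta,\tau)\Vert\Pi\}\le Cp\log n .
$$
For any event $\mathcal E$ we have $q^*(\mathcal E)\log\{1/\Pi(\mathcal E)\}\le KL(q^*\Vert\Pi)+\log2$. So (S13) implies $q^*(\tau\notin\mathcal T)\to0$. Since $q^*(\tau_k)$ is a gamma law with mean $\hat\tau_k$ and diverging shape, $\hat\tau_k\le2d^{1/4}$.

Fix this $\hat\tau$. We claim that the remaining equations in (5) have only one solution. Order the uncollapsed blocks first, and write the covariance of $q$ as $FF^T$, with $F$ lower triangular and with positive diagonal. Partial factorization means that $F$ vanishes between distinct uncollapsed blocks, which is a linear constraint. Up to a constant, the objective is
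$$
\sum_i\Big\{(y_i-\tfrac12)a_i^Tm-\log\cosh\big(\tfrac12\|(a_i^Tm,F^Ta_i)\|\big)\Big\}-\tfrac12T_{\hat\tau}[m]-\tfrac12\operatorname{tr}(F^TT_{\hat\tau}F)+\sum_j\log F_{jj}.
$$
This is strictly concave in $(m,F)$. A solution of (5) maximizes the smooth minorant obtained by freezing the Pólya–Gamma factors, and that minorant touches the objective there. Hence the solution is the unique stationary point of the objective.

We now construct a solution. For $v\in[0,d^{-1/2}]^n$ put $c_i(m,v)=\{(a_i^Tm)^2+v_i\}^{1/2}$, and let $m(v)$ minimize
$$
\sum_i\big[\log\cosh\{c_i(m,v)/2\}-(y_i-\tfrac12)a_i^Tm\big]+\tfrac12T_{\hat\tau}[m].
$$
This function is strictly convex and coercive, so $m(v)$ is continuous in $v$. The minimizer solves (S10) with
$$
r_i=t_i\{\omega(|t_i|)-\omega(c_i)\},\qquad t_i=a_i^Tm(v).
$$
It lies in $\mathcal S$, as one sees by multiplying (S10) by $\zeta_k^T$. The expansion $\omega(c)=2\sum_{l\ge1}\{c^2+\pi^2(2l-1)^2\}^{-1}$ shows that $|r_i|\le v_i$. Lemma 3 thus gives $\|m(v)-\theta^*\|_{\rm cell}\le d^{-1/3}$, and hence $\omega(c_i)\gtrsim1$.

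Form $\Omega$ with these weights, and put $v_i'=a_i^TM(\Omega,\mathcal C)^{-1}a_i$. Since $M\succeq\Omega/(K+1)$, (S8) gives $v_i'\lesssim1/d$. By Brouwer's theorem, the map $v\mapsto v'$ has a fixed point. This yields a solution of (5) for the given $\hat\tau$, which must be $q^*(\theta)$.

Finally, $\|m_k\|^2=\{1+o(1)\}G_k\sigma_k^2$ by Lemma 3. Splitting $\Omega$ along $\mathcal S$ and the $\zeta_k$, and using (S8), gives
$$
\operatorname{tr}\operatorname{cov}_{q^*}(\theta_k)\le o(G_k)+(K+1)/\hat\tau_k .
$$
The last equation of (5) now implies $1/\hat\tau_k\to\sigma_k^2$. ∎

### S2.4. Proofs of Theorems 4 and 5

By Theorem 3, any Gaussian $q$ with precision $M$ satisfies
$$
UQF(q\Vert\Pi)=\{1+o(1)\}\min_{x\ne0}H_*[x]/M[x]. \tag{S17}
$$
We use the bounds $e^{-|t|}/4\le w(t)\le e^{-|t|}$ and $c/(1+t)\le\omega(t)\le C/(1+t)$, the latter for $t\ge0$. Define
$$
Z=e^{|\theta_0^*|}\prod_k\sum_gP_k(g)e^{|\theta^*_{k,g}|}.
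$$
Then $Z\ge1$, and $Z=O_P(1)$ because its expectation is constant. For a level $j$, write $i\in j$ if observation $i$ involves $j$. By (S6),
$$
\sum_{i\in j}w(a_i^T\theta^*)\le2ZN_{jj}e^{-|\theta_j^*|},\qquad\sum_{i\in j}\frac1{1+|a_i^T\theta^*|}\le\frac{2ZN_{jj}}{1+|\theta_j^*|}. \tag{S18}
$$
The second bound uses $1+|s|\le(1+|t|)e^{|t-s|}$.

*Upper bound in Theorem 4.* Choose $j$ with $|\theta_j^*|=R_n$. By (S18) and $N_{jj}e^{-R_n}\to\infty$, we have $(H_*)_{jj}\le3ZN_{jj}e^{-R_n}$. By Lemma 4, every $c_i$ is at most $CR$, so $M_{jj}=\Omega_{jj}\ge cN_{jj}/R$. Take $x$ to be the $j$th coordinate vector in (S17). ∎

*Lower bound in Theorem 4, and Theorem 5(a).* Let $\tilde P_k(g)\propto P_k(g)e^{-|\theta^*_{k,g}|}$. Let $\tilde x$ be the representative of $x$ whose block $k\ge1$ has $\tilde P_k$-mean zero, and put
$$
\Phi[x]=n\tilde x_0^2+\sum_{j\ne0}N_{jj}e^{-|\theta_j^*|}\tilde x_j^2 .
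$$
We have $4w^*(g)\ge e^{-|\theta_0^*|}\prod_ke^{-|\theta^*_{k,g_k}|}$. Under $\prod_k\tilde P_k$, the terms of $f_{\tilde x}$ are orthogonal. By Jensen's inequality, the product of $e^{-|\theta_0^*|}$ and the normalizing constants of the $\tilde P_k$ is at least $1/Z$. So (S7) gives
$$
H_*[x]\ge T_{\tau^*}[x]+\Phi[x]/(5Z).
$$

Let $Q=T_{\hat\tau}+\sum_iu_ia_ia_i^T$ with $0<u_i\le1$. Suppose that, for some $\Lambda\ge1$, every level satisfies $\sum_{i\in j}u_i\le\Lambda N_{jj}e^{-|\theta_j^*|}$. If $\mathcal C$ contains the intercept, then shifting the intercept shows that, for $k\ge1$,
$$
Q_{\mathcal C}[x^{(k)}]\le\hat\tau_k\|x_k\|^2+\sum_iu_i\tilde x_{k,g_{ik}}^2 ,
$$
while $Q_{\mathcal C}[x^{(0)}]=0$. Bounding $Q[x]$ by the Cauchy–Schwarz inequality, we obtain from (4) that
$$
M(Q,\mathcal C)[x]\le2T_{\hat\tau}[x]+(K+2)\Lambda\Phi[x]\le C\Lambda Z\,H_*[x].
$$

For $u_i=w(a_i^Tm)$, Lemma 4 and (S18) allow $\Lambda=CZ$. This proves Theorem 5(a).

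For $u_i=\omega(c_i)$, we have $u_i\le C/(1+|a_i^T\theta^*|)$. Since $e^t/(1+t)$ increases on $t\ge0$, (S18) allows $\Lambda=CZe^{R_n}/(1+R_n)$. This proves the lower bound in Theorem 4. ∎

*Proof of Theorem 5(b).* By Lemmas 3 and 4, the true effects within one stratum differ by $o(1)$. So there is a function $\tilde w$ of the cell, depending only on its $K$ strata, with $\tilde w/w^*=1+o(1)$ uniformly. Put $\Psi[x]=nE_P(\tilde wf_x^2)$. By Lemma 4, (2) and (S7),
$$
\hat Q\approx_{o(1)}H_*\approx_{o(1)}T_{\tau^*}+\Psi .
$$
These comparisons use no concentration for $\tilde w$, so it does not matter that the strata depend on the data.

Write $x=\gamma+\sum_{k\ge1}\xi_k$, where $\gamma\in\mathcal C_1$, and $\xi_k$ is supported on block $k$ with $P_k$-mean zero in each stratum. Under $P$, the levels are independent given their strata. Hence $\Psi[x]=\Psi[\gamma]+\sum_k\Psi[\xi_k]$.

Moreover $T_{\tau^*}[\xi_k]\lesssim\Psi[\xi_k]/d$. By the Cauchy–Schwarz inequality, the prior terms that involve any $\xi_k$ are negligible. Thus $\hat Q\approx_{o(1)}\tilde Q$, where
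$$
\tilde Q[x]=(T_{\tau^*}+\Psi)[\gamma]+\sum_k\Psi[\xi_k].
$$
Minimization over $\mathcal C_1$ preserves multiplicative bounds. Therefore $\hat Q_{\mathcal C_1}[x]$ and $\sum_k\hat Q_{\mathcal C_1}[x^{(k)}]$ both equal $\{1+o(1)\}\sum_k\Psi[\xi_k]$, and this sum is at most $\tilde Q[x]$. By (4), $M(\hat Q,\mathcal C_1)\approx_{o(1)}\hat Q$. Theorem 3 completes the proof. ∎

*Proof of Theorem 5(c).* The fitted effects are $O(R)$, so $J=\dim\mathcal C_1=O\{(\log n)^{3/2}\}$. Choose a reference level in each stratum. Use as coordinates the intercept, the reference effects, and the differences between the other effects and their references. The first two groups are the collapsed coordinates.

Within each factor, the block of $\hat Q$ for the differences is diagonal. These diagonals, the $J\times J$ collapsed block, and the block coupling it to the differences can be accumulated in $O(n+pJ)$ operations. Each diagonal block of the Schur complement is a diagonal matrix minus a matrix of rank at most $J$. The Woodbury identity gives its inverse in factored form in $O(pJ^2)$ operations, as in GPZ, Section 5.2. Since $p\le1+Kn/d$ and $J^2=o(d)$, the total cost is $O(n)$. ∎

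*Proof of Theorem 5(d).* By Lemmas 3 and 4, (S13) and (S14),
$$
\|m-E_\Pi(\theta)\|_{\rm cell}\lesssim d^{-3/4}.
$$
If $a$ is the design vector of a cell and $j$ is one of its levels, then $a^TH_*^{-1}a\ge1/(H_*)_{jj}\ge c/d$. So the error in the mean is a vanishing fraction of the posterior standard deviation, uniformly over cells. The claim follows from part (b) and the total variation statement in Theorem 3. ∎
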